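# Blocking Conductance without Reversibility or Averaging

Claude

*Autonomous unpublished manuscript*

The blocking conductance theorem of Kannan, Lovász and Montenegro bounds the distance from stationarity of a reversible Markov chain, stopped at a random time, by the integral of a 'mixweight function'. We remove both the reversibility and the random stopping time. If every ordering of the states has a mixweight function with integral at most $H$, then the lazy version of the chain mixes in $O(H\log^*H)$ steps. If one function serves all orderings, then the sum of the distances over all times is at most $H$. Up to the factor $\log^*$, the first bound is the best possible among all bounds that do not get worse when transitions are added to the chain.

We also improve the application to the ball walk. In a convex body of diameter $D$ in $\mathbb R^n$, the walk with $\delta$-steps mixes from every point in $O(nD^2/\delta^2+n\ln n)$ proper moves. The earlier bound had $n^2\ln(D/\delta)$ as its second term. The new bound is optimal for $\delta\le D/\max\{6,\sqrt{\ln n}\}$.

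## 1. Introduction

To sample from a distribution $\pi$ by running a Markov chain, we must know when to stop. Let $\sigma^t$ be the distribution after $t$ steps, and let $d$ denote total variation distance. The *mixing time* $\mathscr T$ is the least $t$ such that $d(\sigma^t,\pi)\le 1/4$ for every starting distribution that is absolutely continuous with respect to $\pi$. It is often easier to estimate the average
$$\rho^m=\frac1m(\sigma^0+\dots+\sigma^{m-1}).$$

Jerrum and Sinclair [8] bounded the mixing time in terms of the worst cut in the state space, and Lovász and Kannan [14] used the worst cut of each size. Kannan, Lovász and Montenegro [9] also took into account how far the flow across a cut travels.

To state their result, suppose that $\pi$ is atom-free, and let $Q(A,B)$ be the probability that a stationary step goes from $A$ to $B$. An *ordering* of the state space $K$ is a measure-preserving map $f:K\to[0,1]$. Its initial segments are the sets $S_x=f^{-1}([0,x])$. Put
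$$q(x,y)=\begin{cases}Q(S_x,K\setminus S_y),&x\le y,\\ Q(K\setminus S_x,S_y),&x>y.\end{cases}$$
A function $h\ge0$ is a *mixweight function* for the ordering if
$$\int_0^1h(y)q(x,y)\,dy\ge 2x(1-x)\qquad(0<x<1).$$

**Theorem 1.1. (Kannan, Lovász and Montenegro)** *Let the chain be reversible and let $\sigma^0$ be absolutely continuous. If $h$ is a mixweight function for an ordering along which $d\rho^m/d\pi$ is monotone, then*
$$d(\rho^m,\pi)\le\frac1m\int_0^1h(y)\,dy.$$

Non-reversible chains were left open in [9]. For lazy reversible chains, the convergence times of $\rho^m$ and $\sigma^m$ have the same order [2, 18]. This fails without reversibility: on a lazy directed cycle of length $N$ they are $\Theta(N)$ and $\Theta(N^2)$. So the real question is whether mixweight functions control $\sigma^m$ itself.

Earlier work gives partial answers. The evolving sets of Morris and Peres [17] and the spectral profile of Goel, Montenegro and Tetali [7] need no reversibility, but they bound the $L^2$ mixing time, which can be much larger. The refinements of Fountoulakis and Reed [6] and of Addario-Berry and Roberts [1] use only connected sets, but they yield a bound at a fixed time only for reversible chains. Closest to this paper is the work of Montenegro [16]. He used evolving sets to obtain non-reversible counterparts of three particular mixweight functions from [9], which match or improve them unless the worst bottleneck is at a small set.

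Our main result covers arbitrary mixweight functions. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. We denote by $\log^*x$ the least $k\ge1$ such that $k$ applications of $\log_2$ bring $x$ to at most $1$. The *lazy version* of a chain stays in place with probability $1/2$ and otherwise makes a step.

**Theorem 1.2.** *Consider any atom-free chain, reversible or not. Suppose that every ordering has a mixweight function with integral at most $H$. Then the lazy version of the chain satisfies*
$$\mathscr T\lesssim H\log^*H.$$
*If the same function can be used for all orderings, then from every absolutely continuous start the lazy version satisfies*
$$\sum_{t=0}^\infty d(\sigma^t,\pi)\le H.$$

The first assertion is the harder one, because the ordering defined by $\sigma^t$ changes with $t$, and its mixweight function changes with it. It has a converse. For finite chains, we show that the best value of $H$ determines, up to the factor $\log^*H$, the largest mixing time that can be produced by adding transitions. Consequently, up to this factor, our bound is never worse than those given by the spectral profile or by Nash, logarithmic Sobolev or modified logarithmic Sobolev inequalities. It can be better than all of them by an arbitrarily large factor.

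The main application in [9] is the ball walk with $\delta$-steps in a convex body of diameter $D$ in $\mathbb R^n$. The bound proved there is
$$O\big(nD^2/\delta^2+n^2\ln(D/\delta)\big)\tag{1.1}$$
proper moves from any starting point. To our knowledge this is still the best bound for general bodies (see [12]). For isotropic bodies and $\delta=\Theta(1/\sqrt n)$, Lee and Vempala [13] obtained $O(n^2D\ln\ln D)$.

The second term of (1.1) dominates once $\delta$ exceeds about $D/\sqrt{n\ln n}$. We replace it by $n\ln n$, which saves a factor of up to $n/\ln n$, and we show that the first term is necessary. Our bound holds after a fixed number of proper moves, without laziness.

We do not know whether the factor $\log^*H$ or the term $n\ln n$ can be removed.

Section 2 introduces the expansion measures. The general results are stated in Section 3 and the geometric ones in Section 4. Their proofs are in Sections 5 and 6.

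## 2. General state Markov chains

Let $\{P_x:x\in K\}$ be a Markov kernel with stationary distribution $\pi$. Atoms are allowed unless we say otherwise. The measure $dQ(x,y)=d\pi(x)\,dP_x(y)$ has both marginals equal to $\pi$. We let $P$ act on densities, so that
$$\int_BPg\,d\pi=\int_K g(x)P_x(B)\,d\pi(x).$$
For a probability density $u$ we write $d(u)=\frac12\|u-1\|_1$. For measurable $A$ and $B$, put
$$q(A,B)=\int_B(1_A-P1_A)\,d\pi .$$
This equals $Q(A,K\setminus B)$ if $A\subseteq B$, and $Q(K\setminus A,B)$ if $B\subseteq A$. In particular, $q(x,y)=q(S_x,S_y)$.

### 2.1. Flux and blocking time

Let $g\ge0$ be integrable, with level sets $A_s=\{g>s\}$. We measure its variation by
$$\Delta(g)=\iint|g(x)-g(y)|\,d\pi(x)\,d\pi(y)=\int_0^\infty2\pi(A_s)(1-\pi(A_s))\,ds.$$
By Jensen's inequality and the triangle inequality,
$$\Big\|g-\int g\,d\pi\Big\|_1\le\Delta(g)\le2\Big\|g-\int g\,d\pi\Big\|_1.\tag{2.1}$$

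The *flux* of $g$ at level $s\ge0$ is
$$\begin{aligned}F_g(s)&=\int_{A_s}(g-Pg)\,d\pi=\int_0^\infty q(A_r,A_s)\,dr\\&=\iint|g(x)-s|\,\big|1_{A_s}(x)-1_{A_s}(y)\big|\,dQ(x,y).\end{aligned}\tag{2.2}$$
The second expression comes from $g=\int_0^\infty1_{A_r}\,dr$. For the third, write the first as $\iint g(x)(1_{A_s}(x)-1_{A_s}(y))\,dQ$. Since the marginals of $Q$ agree, we may replace $g(x)$ by $g(x)-s$, and the integrand then becomes non-negative. The first expression shows that $F_g$ is right-continuous, and that $F_u\le1$ for a probability density $u$.

**Lemma 2.1.** *If $g=\max\{g_1,\dots,g_N\}$, then $F_g(s)\le\sum_iF_{g_i}(s)$.*

**Proof.** We compare the integrands in the last line of (2.2). If $g(x)>s\ge g(y)$, choose $i$ with $g_i(x)=g(x)$. If $g(x)\le s<g(y)$, choose $i$ with $g_i(y)>s$. In both cases the integrand for $g_i$ is at least that for $g$. □

Define the *blocking time* $\mathscr B$ as the least constant such that
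$$\Delta(g)\le\mathscr B\,\sup_{s\ge0}F_g(s)\tag{2.3}$$
for every integrable $g\ge0$. Taking $g=1_A$ shows that $\mathscr B\ge1$, apart from the trivial case where every set has measure $0$ or $1$. Mixweight functions are certificates for (2.3).

**Lemma 2.2.** *If $\pi$ is atom-free and every ordering has a mixweight function with integral at most $H$, then $\mathscr B\le2H$.*

**Proof.** Given $g$, choose an ordering along which $g$ is non-increasing, and let $h$ be its mixweight function. Up to null sets, every $A_r$ is an initial segment. Hence
$$\Delta(g)\le\int_0^1h(y)\int_0^\infty q(A_r,S_y)\,dr\,dy.\tag{2.4}$$
Fix $y\in(0,1)$, and choose $s$ with $\{g>s\}\subseteq S_y\subseteq\{g\ge s\}$. For $r\ge s$ we have $q(A_r,S_y)\le q(A_r,A_s)$. For $r<s'<s$ we have $q(A_r,S_y)\le q(A_r,A_{s'})$. Letting $s'\uparrow s$, we see that the inner integral is at most $2\sup F_g$. □

For $g=m\,d\rho^m/d\pi$, the inner integral in (2.4) equals $\sigma^0(S_y)-\sigma^m(S_y)\le1$. So Theorem 1.1 itself holds without reversibility, even with $2m$ in place of $m$. The difficulty lies in removing the average.

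### 2.2. The expansion profile of a set

Following Lovász and Simonovits [15], for $0\le y\le1$ let
$$I_g(y)=\sup\Big\{\int g\varphi\,d\pi:\ 0\le\varphi\le1,\ \int\varphi\,d\pi=y\Big\}=\int_0^\infty\min\{\pi(A_s),y\}\,ds.$$
For a measurable set $A$, define
$$\Psi(A,y)=\min\{\pi(A),y\}-I_{P1_A}(y)\ \ge 0.$$
Replacing $\varphi$ by $1-\varphi$ shows that $\Psi(A,y)=\Psi(K\setminus A,1-y)$. If $\pi$ is atom-free, then
$$\Psi(A,\pi(A))=\inf\{Q(A,K\setminus B):\pi(B)=\pi(A)\}.\tag{2.5}$$
This is the quantity behind the modified conductance of [16].

For the lazy version of an atom-free chain, the density $\frac12(1_A+P1_A)$ is at least $1/2$ on $A$ and at most $1/2$ elsewhere. Order $K$ by decreasing values of this density, with $A$ first. For this ordering,
$$\Psi_{\rm lazy}(A,y)=\tfrac12q(\pi(A),y)\qquad(0\le y\le1).\tag{2.6}$$

## 3. General mixing results

No chain in this section is assumed to be reversible.

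### 3.1. Estimates in terms of the blocking time

**Theorem 3.1.** *For every Markov chain with $\mathscr B<\infty$, the lazy version and the continuous time version both have mixing time*
$$\mathscr T\lesssim\mathscr B\log^*\mathscr B.$$

Together with Lemma 2.2, this gives the first assertion of Theorem 1.2.

### 3.2. Estimates in terms of a single mixweight function

When one weight function works for all sets, there is no loss, and laziness is not needed.

**Theorem 3.2.** *Suppose that $h\ge0$ satisfies*
$$\int_0^1h(y)\Psi(A,y)\,dy\ge2\pi(A)(1-\pi(A))\tag{3.1}$$
*for every measurable $A$. If $\sigma^0$ has density $u$, then*
$$\sum_{t=0}^\infty d(\sigma^t,\pi)\le\frac12\int_0^1h(y)\big(I_u(y)-y\big)\,dy.$$

Since $I_u\le1$, the second assertion of Theorem 1.2 follows from (2.6) by applying the theorem with $2h$. The terms of the sum are non-increasing, so $d(\sigma^m,\pi)$ is at most the right-hand side divided by $m+1$.

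The constant is sharp. Consider the chain that jumps to an independent sample from $\pi$ with probability $\varepsilon$ and otherwise stays. Then $h=4/\varepsilon$ satisfies (3.1), and for $u=1_A/\pi(A)$ both sides equal $(1-\pi(A))/\varepsilon$.

We will use the following average conductance bound, which is of the type found in [14, 16, 17].

**Corollary 3.3.** *Let $\phi:(0,1]\to(0,1]$ be non-increasing, and suppose that $\Psi(A,x)\ge x\phi(x)$ whenever $0<\pi(A)=x\le1/2$. If $\sigma^0\le M\pi$ with $M\ge2$, then*
$$\sum_{t=0}^\infty d(\sigma^t,\pi)\le11\int_{1/M}^1\frac{dx}{x\phi(x)^2}.$$

### 3.3. Finite chains

Let the chain be finite and irreducible. An ordering is now a list of the states, with proper initial segments $S_1\subset S_2\subset\cdots$. Mixweights are numbers $h_j\ge0$ such that
$$\sum_jq(S_i,S_j)h_j\ge2\pi(S_i)(1-\pi(S_i))\quad\text{for all }i.$$
Let $H$ be the maximum over orderings of the minimum of $\sum_jh_j$. Then
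$$H\le\mathscr B\le2H.$$
The upper bound is proved as in Lemma 2.2. For the lower bound, the dual linear program maximizes $\Delta(g)$ over the functions $g=\sum_ic_i1_{S_i}$ with $c_i\ge0$ and $\sum_ic_iq(S_i,S_j)\le1$ for all $j$. These functions have $F_g\le1$.

An *enlargement* of $Q$ is a matrix $Q'=Q+E$, where $E$ is symmetric and non-negative. Let $\mathscr T(Q')$ be the mixing time of the continuous time chain with rates $Q'(x,y)/\pi(x)$. This chain also has stationary distribution $\pi$.

**Theorem 3.4.** *For every finite irreducible chain,*
$$\frac18\mathscr B\le\sup_{Q'}\mathscr T(Q')\lesssim\mathscr B\log^*\mathscr B,$$
*where $Q'$ ranges over the enlargements of $Q$.*

Let $U$ be any upper bound on the mixing time that is valid for all finite continuous time chains and does not increase under enlargement. The theorem gives $\mathscr B\le8U$. This applies to the bounds obtained from the spectral gap, the spectral profile, Nash inequalities, and the ordinary and modified logarithmic Sobolev constants.

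### 3.4. An example

The following chain is easy to analyse directly, but it separates the general bounds. Take a centre $o$ and $N\ge3/\varepsilon$ leaves, grouped into directed triangles, where $\varepsilon$ is small. From a leaf, move to $o$ with probability $\varepsilon$, and otherwise to the next leaf of the triangle. From $o$, move to a uniform leaf.

Every leaf $v$ has $Q(v,o)=\varepsilon\pi(v)$. Using (2.2) at the level $g(o)$ and just below it, we get $\varepsilon\|g-g(o)\|_1\le2\sup F_g$. Hence $\mathscr B\le4/\varepsilon$, and Theorem 3.1 gives
$$\mathscr T\lesssim\varepsilon^{-1}\log^*(1/\varepsilon)$$
for the lazy version, independently of $N$.

The lazy walk stays in its first triangle for $t$ steps with probability $(1-\varepsilon/2)^t$. So every bound that also controls relative entropy or $L^2$ distance tends to infinity with $N$. This includes all the bounds listed after Theorem 3.4, and the bound of [17].

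Now let $A$ be a union of triangles with $\pi(A)=x\in[\varepsilon,1/2]$. Then $\Psi_{\rm lazy}(A,y)\le\varepsilon y/2$, and this profile vanishes for $y\ge2x$. So (3.1) forces $\int_0^{2x}yh(y)\,dy\ge2x/\varepsilon$. Integrating against $dx/x^2$ gives $\int h\gtrsim\varepsilon^{-1}\ln(1/\varepsilon)$. A constant $h$, which corresponds to the total variation bound of [16], must have order at least $\varepsilon^{-2}$. Thus letting $h$ depend on the ordering gains an unbounded factor.

## 4. Random walks in convex bodies

### 4.1. A one-dimensional inequality

The term $n^2\ln(D/\delta)$ in (1.1) arises because the conductance estimate of [9] never exceeds order $1/\sqrt n$, however small the set. This limit comes from a one-dimensional inequality, Corollary 6.3 of [9]. The third estimate below improves that inequality in the tails. The first two estimates are known [4, 9].

**Lemma 4.1.** *Let $\mu$ be a probability measure on a bounded open interval $J$, with density $g=we^{-V}$, where $V$ is convex and $w^{1/n}$ is positive and concave. Let $w$ and $V$ be differentiable at $z$. Let $p$ be the smaller of the masses on the two sides of $z$, and put $k=\ln(e/p)$. Then*
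$$g(z)\gtrsim p\,\max\left\{\frac{k}{|J|},\ \frac1{\sqrt{\operatorname{Var}\mu}},\ |V'(z)|\min\Big\{1,\sqrt{\frac kn}\Big\}\right\}.$$

### 4.2. Mixing of the ball walk

Let $K\subset\mathbb R^n$, $n\ge2$, be a convex body of diameter $D$, and let $0<\delta\le D$. A *proper move* from $x$ goes to a uniform point of $K\cap B(x,\delta)$. The resulting chain is reversible. Its stationary distribution $\pi$ has density proportional to
$$\ell(x)=\frac{\operatorname{vol}(K\cap B(x,\delta))}{\operatorname{vol}B(x,\delta)},$$
which is log-concave by the Brunn–Minkowski inequality. Let
$$\omega^2=\sup\{\operatorname{Var}_\pi f:\ f\text{ is 1-Lipschitz}\}.$$
Clearly $\omega\le D$. For $0<x\le1$, put
$$\phi(x)=\min\left\{1,\ \sqrt{\frac kn},\ \frac\delta{\sqrt n}\max\Big\{\frac1\omega,\frac kD\Big\}\right\},\qquad k=\ln\frac ex.\tag{4.1}$$

**Theorem 4.2.** *If $0<\pi(A)=x\le1/2$, then $\Psi(A,x)\gtrsim x\phi(x)$.*

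**Theorem 4.3.** *From every starting point in $K$, the proper move walk satisfies*
$$\sum_{t=0}^\infty d(\sigma^t,\pi)\lesssim\frac{n\omega D}{\delta^2}+n\ln\frac{nD}\delta\lesssim\frac{nD^2}{\delta^2}+n\ln n.$$
*In particular, the same bounds hold for its mixing time from every point.*

**Theorem 4.4.** *For every $n\ge2$ and $\delta\le D/6$, there is a convex body of diameter $D$ in $\mathbb R^n$ in which the proper move walk needs $\Omega(nD^2/\delta^2)$ steps to mix from some point.*

So the worst case is $\Theta(nD^2/\delta^2)$ whenever $\delta\le D/\max\{6,\sqrt{\ln n}\}$. As in [9], only proper moves are counted. For large $\delta$, one such move may be expensive to implement.

The parameter $\omega$ lets us include the isotropic case. Let $K$ be isotropic and $\delta\le1/\sqrt n$. The average of $\ell$ over $K$ is then at least $1/2$ [10, Section 4], so $\pi$ is at most twice the uniform measure. The recent proof of the Kannan–Lovász–Simonovits conjecture [3] bounds the Poincaré constant of the uniform measure by an absolute constant. Hence $\omega\lesssim1$, and Theorem 4.3 gives $O(nD/\delta^2)$. This contains the bound of [13] without its factor $\ln\ln D$, a saving that is due to [3]. We use [3] nowhere else.

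## 5. Proofs I: Markov chains

### 5.1. Proof of Theorem 3.1

The first step is to show that in (2.3) we may discard the levels at which the flux is large.

**Lemma 5.1.** *Let $g\ge0$ be integrable, let $\lambda>0$, and let $\Gamma=\{s\ge0:F_g(s)\le\lambda\}$. Then*
$$\int_\Gamma2\pi(A_s)(1-\pi(A_s))\,ds\le\mathscr B\lambda.$$

**Proof.** Let $\varphi(r)$ be the Lebesgue measure of $\Gamma\cap[0,r]$, and put
$$\tilde g=\varphi(g)=\int_\Gamma1_{A_r}\,dr.$$
The left-hand side of the lemma is $\Delta(\tilde g)$. So it suffices to show that $F_{\tilde g}(s')\le\lambda$ for every $s'\ge0$.

If $\varphi\le s'$ everywhere, this flux is $0$. Otherwise let $s=\max\{r:\varphi(r)\le s'\}$, so that $\{\tilde g>s'\}=A_s$. Points of $\Gamma$ accumulate at $s$ from the right, and right-continuity gives $F_g(s)\le\lambda$. Therefore
$$F_{\tilde g}(s')=\int_\Gamma q(A_r,A_s)\,dr\le F_g(s)\le\lambda.\qquad\square$$

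We first work in continuous time. Let $u_0$ be the starting density, and let $u_t=e^{t(P-I)}u_0$. For almost every $x$, the function $t\mapsto u_t(x)$ is given by a convergent power series, and its derivative is $(Pu_t-u_t)(x)$. By the chain rule and Fubini's theorem, for every $s\ge0$,
$$\int_0^TF_{u_t}(s)\,dt=\int(u_0-s)_+\,d\pi-\int(u_T-s)_+\,d\pi\le1.$$

Fix an integer $T\ge1$ and put $\eta=\mathscr B/T$. Let $U=u_\tau$, where $\tau$ is uniform in $[0,T]$, and let $\bar u=\mathsf EU$. Since $\bar u-P\bar u=(u_0-u_T)/T$, we have
$$\mathsf EF_U(s)\le\frac1T\quad\text{and}\quad F_{\bar u}(s)\le\frac1T\qquad(s\ge0).\tag{5.1}$$
By (2.1) and (2.3), $2d(\bar u)\le\eta$. So the set $G=\{\bar u\le2\}$ satisfies
$$\int_{K\setminus G}\bar u\,d\pi\le2\int(\bar u-1)_+\,d\pi\le\eta.\tag{5.2}$$

We now estimate the expected mass of $U$ on $G$ between two levels,
$$W(a,b)=\mathsf E\int_a^b\pi\big(G\cap\{U>s\}\big)\,ds.$$
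The flux of $U$ is small only on average. To obtain a single function with controlled flux, we take the maximum of independent copies of $U$. A similar use of random copies appears in Stein's maximal principle [19].

**Lemma 5.2.** *For every integer $N\ge1$ and every $b\ge8N$,*
$$W(8N,b)\le10\eta+\frac1N\ln\frac b{8N}.$$
*If $N\ge T$, then $W(8N,\infty)\le10\eta$.*

**Proof.** Let $U_1,\dots,U_N$ be independent copies of $U$, and let $g=\max_iU_i$. For $s\ge8N$, Markov's inequality gives $\pi(g>s)\le N/s\le1/8$. Lemma 5.1 with $\lambda=5N/T$ therefore yields
$$\int_{8N}^b\pi(g>s)\,1_{\{F_g(s)\le5N/T\}}\,ds\le5N\eta.\tag{5.3}$$

Fix $x\in G$ and $s\ge8N$. Let $E_i$ be the event that the following conditions hold:

(a) $U_i(x)>s$ and $F_{U_i}(s)\le N/T$;

(b) $U_j(x)\le s$ for all $j\ne i$;

(c) $\sum_{j\ne i}F_{U_j}(s)\le4N/T$.

Condition (b) fails with probability at most $N\bar u(x)/s\le1/4$. By (5.1), condition (c) fails with probability at most $1/4$. These two conditions are jointly independent of (a). The events $E_i$ are disjoint, and by Lemma 2.1 each of them implies $F_g(s)\le5N/T$. Hence
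$$\mathsf P\big(g(x)>s,\ F_g(s)\le5N/T\big)\ge\frac N2\,\mathsf P\big(U(x)>s,\ F_U(s)\le N/T\big).$$
Integrating over $x\in G$ and over $s$, and using (5.3), we get
$$\mathsf E\int_{8N}^b\pi\big(G\cap\{U>s\}\big)\,1_{\{F_U(s)\le N/T\}}\,ds\le10\eta.$$

We always have $\pi(U>s)\le1/s$, and $\mathsf P(F_U(s)>N/T)\le1/N$ by (5.1). So the remaining part of $W(8N,b)$ is at most $\int_{8N}^b ds/(sN)$. If $N\ge T$, this remaining part is zero, because $F_U\le1$. □

Let $n_0=100$, $n_{j+1}=2^{n_j}$ and $a_j=8n_j^2$. With $N=n_j^2$, the lemma gives
$$W(a_j,a_{j+1})\le10\eta+\frac2{n_j}.$$
For $j=\log^*T$ we have $n_j\ge T$, and so $W(a_j,\infty)\le10\eta$. Adding these bounds and (5.2), we obtain
$$\mathsf E\int_{a_0}^\infty\pi(U>s)\,ds\le21\eta\log^*T+0.03.\tag{5.4}$$

For the levels below $a_0$, apply Lemma 5.1 to $U$ itself, with $\lambda=\sqrt{a_0/(\mathscr BT)}$. By (5.1), each level is discarded with probability at most $1/(\lambda T)$. Thus
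$$\mathsf E\int_0^{a_0}2\pi(U>s)\pi(U\le s)\,ds\le\mathscr B\lambda+\frac{a_0}{\lambda T}=2\sqrt{a_0\eta}.\tag{5.5}$$

Since $d(u_t)$ is non-increasing, (2.1), (5.4) and (5.5) give
$$d(u_T)\le\mathsf E\,d(U)\le\tfrac12\mathsf E\Delta(U)\le\sqrt{a_0\eta}+21\eta\log^*T+0.03.$$
Take $T=\lceil C\mathscr B\log^*\mathscr B\rceil$. Then $\log^*T\le\log^*\mathscr B+\log^*C+O(1)$, so $d(u_T)\le0.05$ if the absolute constant $C$ is large enough. This proves the theorem in continuous time.

The passage to the lazy chain is standard (compare [5]). After $m\ge100T$ lazy steps the density is $\mathsf EP^Yu_0$, where $Y$ is binomial with parameters $m$ and $1/2$. Let $Z$ be an independent Poisson variable with mean $T$.

The law of $Y$ is unimodal and its atoms are at most $1/\sqrt m$. So a shift by $j$ changes this law by at most $|j|/\sqrt m$ in total variation. Hence the laws of $Y$ and $Y-T+Z$ are within $\sqrt{T/m}\le0.1$ of each other.

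Given $Y\ge T$, making $Y-T+Z$ steps produces the density $P^{Y-T}u_T$, whose distance from stationarity is at most $d(u_T)$. By Chebyshev's inequality, $\mathsf P(Y<T)\le4/m\le0.04$. The lazy chain is therefore within $0.05+0.1+0.04<1/4$ of $\pi$. □

### 5.2. Proof of Theorem 3.2

Let $g$ be a probability density with level sets $A_s$. Since $Pg=\int_0^\infty P1_{A_s}\,ds$, we have
$$I_{Pg}(y)\le\int_0^\infty I_{P1_{A_s}}(y)\,ds=I_g(y)-\int_0^\infty\Psi(A_s,y)\,ds.$$
Define $R(g)=\int_0^1h(y)(I_g(y)-y)\,dy$, which is non-negative. We may assume that $R(u)<\infty$. Multiply the last inequality by $h(y)$ and integrate. By (3.1) and (2.1),
$$R(Pg)\le R(g)-\Delta(g)\le R(g)-2d(g).$$
Summing over $g=u,Pu,P^2u,\dots$ proves the theorem. □

### 5.3. Proof of Corollary 3.3

For $y\le1/2$, let $h(y)=h(1-y)=6/(y\phi(2y)^2)$. By symmetry, it suffices to check (3.1) for $\pi(A)=x\le1/2$.

Put $a=x\phi(x)$, and let $y\in[x-a/2,x]$. Since $I_{P1_A}$ is non-decreasing, $\Psi(A,y)\ge a-(x-y)$. Since $y\le x\le2y$, we also have $h(y)\ge6/(x\phi(x)^2)$. So the integral in (3.1) is at least
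$$\frac6{x\phi(x)^2}\cdot\frac38a^2>2x.$$

Now $I_u(y)-y\le\min\{My,1-y\}$. Theorem 3.2 bounds the sum of the distances by
$$\int_0^{1/2}h(y)\min\{My,1\}\,dy\le\frac3{\phi(1/M)^2}+6\int_{1/M}^1\frac{dx}{x\phi(x)^2}.$$
As $\phi$ is non-increasing and $M\ge2$, the first term is at most $3/\ln2$ times the last integral. □

### 5.4. Proof of Theorem 3.4

By the last line of (2.2), enlarging $Q$ can only increase the flux. So if $u_t$ evolves according to $Q'$, then (5.1) still holds for the flux defined by $Q$. The continuous time argument in Section 5.1 used only (5.1) and the monotonicity of $d(u_t)$. This proves the upper bound.

For the lower bound, take a non-constant $g\ge0$, scaled so that $\sup F_g=1$. Let $c_1>\dots>c_r$ be its values, and let $L_i=\{g=c_i\}$. For each $i<r$, choose one state in $L_i$ and one in $L_{i+1}$, and add the flow
$$\frac{1-F_g(c_{i+1})}{c_i-c_{i+1}}$$
between them in both directions. This raises the flux at level $c_{i+1}$ to exactly $1$, and does not affect the flux at the other levels $c_j$.

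Let $\mathcal L$ be the generator of the new chain, acting on densities, and put $v=-\mathcal Lg$. Then $v$ has integral $1$ over $L_1\cup\dots\cup L_i$ for each $i<r$, and integral $0$ over $K$. If $\Pi$ denotes conditional expectation on the partition $\{L_i\}$, it follows that $\|\Pi v\|_1=2$.

For $R>0$, the generator $\mathcal L_R=\mathcal L+R(\Pi-I)$ belongs to a further enlargement $Q_R$. Put $g_R=g-(v-\Pi v)/R$. Since $\Pi g=g$,
$$-\mathcal L_Rg_R=\Pi v+\frac1R\mathcal L(v-\Pi v).$$
The $L^1$ norm of this function tends to $2$ as $R\to\infty$.

On functions of mean zero, $e^{t\mathcal L_R}$ has $L^1$ norm at most $2^{-\lfloor t/\mathscr T(Q_R)\rfloor}$. Therefore
$$\Big\|g_R-\int g_R\,d\pi\Big\|_1=\Big\|\int_0^\infty e^{t\mathcal L_R}\mathcal L_Rg_R\,dt\Big\|_1\le(4+o(1))\,\mathscr T(Q_R).$$
Letting $R\to\infty$ and using (2.1), we get $\Delta(g)\le8\sup_{Q'}\mathscr T(Q')$. The supremum of $\Delta(g)$ over all such $g$ is $\mathscr B$. □

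## 6. Proofs II: geometry

### 6.1. Lemmas

We use the following case of Klartag's localization theorem [11, Theorems 1.2 and 1.5].

**Lemma 6.1.** *Let $K\subset\mathbb R^n$, $n\ge2$, be a convex body, and let $f$ be integrable with $\int_Kf=0$. Lebesgue measure on the interior of $K$ has a disintegration over a partition into segments and single points, and there is a 1-Lipschitz function $\theta$, such that the following hold for almost every part:*

*(i) $f$ has integral zero with respect to the measure on that part;*

*(ii) if the part is a segment, then $\theta$ is an arclength parameter on it, and the measure has a density $w$ such that $w^{1/(n-1)}$ is positive and concave in its interior.*

The next lemma is Lemma 3.5 of [10], with a weaker constant. We repeat the argument to make clear that it holds for every step size.

**Lemma 6.2.** *Let $V=-\ln\ell$. If $x,y\in K$ and $|x-y|\le\delta/\sqrt n$, then*
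$$d(P_x,P_y)\le1-\frac1{56}e^{-|V(x)-V(y)|}.$$

**Proof.** We may assume that $\delta=1$ and $x=-y=be_1$, where $0\le b\le1/(2\sqrt n)$. Then $0\in K$. Let $K_x=K\cap B(x,1)$, $K_y=K\cap B(y,1)$ and
$$C=K_x\cap K_y=\{z\in K:\ |z|^2+2b|z_1|\le1-b^2\}.$$

If $u\in K_x$ and $u_1<4b$, then $|u-y|^2\le1+16b^2\le(1+2/n)^2$. Since $|x|,|y|\le1/2$, convexity gives $u/(1+4/n)\in C$. So this part of $K_x$ has volume at most $e^4\operatorname{vol}C$. The same holds for the part of $K_y$ where $v_1>-4b$.

Now let $u\in K_x$ and $v\in K_y$, with $u_1\ge4b$ and $v_1\le-4b$. Put $z=(u+v)/2$ and $t=u_1-v_1\ge8b$. By the parallelogram law,
$$|z|^2+2b|z_1|\le\Big(1-b^2+bt-\frac{t^2}4\Big)+bt\le1-b^2,$$
so $z\in C$. By the Brunn–Minkowski inequality, one of these two remaining parts has volume at most $\operatorname{vol}C$. Hence
$$\min\{\operatorname{vol}K_x,\operatorname{vol}K_y\}\le(1+e^4)\operatorname{vol}C\le56\operatorname{vol}C.$$
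The lemma follows, because $1-d(P_x,P_y)=\operatorname{vol}C/\max\{\operatorname{vol}K_x,\operatorname{vol}K_y\}$. □

### 6.2. Proof of Lemma 4.1

Put $\alpha=g(z)/p$ and $\beta=(\ln g)'(z)$. Since $g$ is log-concave, $g(z+y)\le g(z)e^{\beta y}$. So one side of $z$ has mass at most $g(z)/|\beta|$, which gives $|\beta|\le\alpha$. Integrating the same bound over $J$ gives
$$1\le p\,\alpha|J|e^{\alpha|J|}\le p\,e^{2\alpha|J|}.$$
As $p\le1/2$, this implies $\alpha\gtrsim k/|J|$.

Next, $g(z)$ is a non-negative concave function of the mass to the left of $z$, because its derivative with respect to that mass is $(\ln g)'$. Hence $\alpha\ge\sup g$. Chebyshev's inequality gives $4\sqrt{\operatorname{Var}\mu}\,\sup g\ge3/4$. This proves the second estimate.

For the third, let $\gamma=(\ln w)'(z)=\beta+V'(z)$. If $|\gamma|\le8\alpha$, then $|V'(z)|\le9\alpha$ and we are done. So suppose that $|\gamma|>8\alpha$. Then $|V'(z)|\le2|\gamma|$.

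The concavity of $w^{1/n}$ gives $w(z+y)\le w(z)(1+\gamma y/n)^n$ on $J$. We also have $\ln(1+t)\le t-\frac14\min\{t^2,|t|\}$ for $t>-1$. Together with the convexity of $V$, these give
$$g(z+y)\le g(z)\exp\Big(\beta y-\frac14\min\Big\{\frac{\gamma^2y^2}n,|\gamma y|\Big\}\Big).$$
Integrating, we obtain
$$\frac1{g(z)}\le\int_{\mathbb R}e^{\beta y-\gamma^2y^2/(4n)}\,dy+\int_{\mathbb R}e^{-|\gamma y|/8}\,dy\le\frac{4\sqrt n}{|\gamma|}e^{n\alpha^2/\gamma^2}+\frac{16}{|\gamma|}.$$
With $\xi=\alpha\sqrt n/|\gamma|$, this implies $2\le1/p\le20\,\xi e^{\xi^2}$. Hence $\xi\gtrsim\sqrt k$, and so $\alpha\gtrsim|V'(z)|\sqrt{k/n}$. □

### 6.3. Proof of Theorem 4.2

By (2.5), we must bound $Q(A,K\setminus B)$ from below when $\pi(A)=\pi(B)=x$. The function $a(z)=P_z(B)$ is continuous on $K$, and $\int a\,d\pi=x$. Since $Q(A,K\setminus B)=Q(K\setminus A,B)$,
$$2Q(A,K\setminus B)=\int_A(1-a)\,d\pi+\int_{K\setminus A}a\,d\pi\ge\int\min\{a,1-a\}\,d\pi.\tag{6.1}$$

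Apply Lemma 6.1 to $(a-x)\ell$. Multiplying the measure on each part by $\ell$ and normalizing, we write $\pi$ as a mixture of probability measures $\mu$ with $\int a\,d\mu=x$.

The average of $\operatorname{Var}\mu=\operatorname{Var}_\mu\theta$ over the mixture is at most $\operatorname{Var}_\pi\theta\le\omega^2$. So at least half of the mixture has $\operatorname{Var}\mu\le2\omega^2$. (This use of the function $\theta$ follows [11].) By (6.1), it suffices to prove that each such $\mu$ satisfies
$$\zeta:=\int\min\{a,1-a\}\,d\mu\gtrsim x\phi(x).\tag{6.2}$$

If $\mu$ is a point mass, then $\zeta=x$. Otherwise, $\mu$ has a density $g=we^{-V}$ on an open segment $J$ of length at most $D$, where $V=-\ln\ell$ is convex and $w^{1/n}$ is concave. Let $p(z)$ be the smaller of the masses on the two sides of $z$. Lemma 4.1 and (4.1) give, almost everywhere on $J$,
$$g(z)\gtrsim p(z)\,\phi(p(z))\Big(\frac{\sqrt n}\delta+|V'(z)|\Big).$$
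The function $\phi(p)$ is non-increasing and $p\phi(p)$ is non-decreasing. So on the interval $J_0=\{z:p(z)\ge x/8\}$ we have
$$g(z)\gtrsim x\phi(x)\Big(\frac{\sqrt n}\delta+|V'(z)|\Big).\tag{6.3}$$

Let $\varepsilon=1/256$, and split $J$ into
$$J_1=\{a\ge1-\varepsilon\},\qquad J_2=\{a\le\varepsilon\},\qquad J_3=\{\varepsilon<a<1-\varepsilon\}.$$
Since $\phi\le1$, we may assume that $\zeta<\varepsilon x/4$. Then $\mu(J_3)\le\zeta/\varepsilon<x/4$. From $x\le\mu(J_1)+\mu(J_3)+\zeta$ we get $\mu(J_1)>x/2$. From $\mu(J_1)\le x/(1-\varepsilon)$ we get $\mu(J_2)>1/4\ge x/2$.

As $\mu(J\setminus J_0)=x/4$, both $J_1$ and $J_2$ meet $J_0$. By continuity there are $z_1\in J_1\cap J_0$ and $z_2\in J_2\cap J_0$ such that the open interval $J'$ between them lies in $J_3$.

Now $d(P_{z_1},P_{z_2})\ge a(z_1)-a(z_2)\ge1-1/128$. By Lemma 6.2, either $|z_1-z_2|>\delta/\sqrt n$ or $|V(z_1)-V(z_2)|\ge\ln2$. In both cases,
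$$\int_{J'}\Big(\frac{\sqrt n}\delta+|V'(z)|\Big)\,dz\ge\ln2.$$
By (6.3), $\zeta\ge\varepsilon\mu(J')\gtrsim x\phi(x)$. This proves (6.2). □

### 6.4. Proof of Theorem 4.3

Shrinking $K$ towards $x$ shows that $\operatorname{vol}(K\cap B(x,\delta))\ge(\delta/D)^n\operatorname{vol}K$. After one step from $x$, the density with respect to $\pi$ at a point $y$ is at most
$$\frac{\int_K\operatorname{vol}(K\cap B(z,\delta))\,dz}{\operatorname{vol}(K\cap B(x,\delta))\,\operatorname{vol}(K\cap B(y,\delta))}\le\Big(\frac D\delta\Big)^{2n}.$$
By Theorem 4.2, we can apply Corollary 3.3 from time $1$, with $M=2(D/\delta)^{2n}$ and a constant multiple of $\phi$. Substituting $k=\ln(e/x)$, we get
$$\begin{aligned}\sum_{t\ge1}d(\sigma^t,\pi)&\lesssim\int_1^{\ln(eM)}\Big(1+\frac nk+\frac n{\delta^2}\min\Big\{\omega^2,\frac{D^2}{k^2}\Big\}\Big)\,dk\\&\le\ln M+n\ln\ln(eM)+\frac{2n\omega D}{\delta^2}.\end{aligned}$$
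The first two terms are $O(n\ln(nD/\delta))$. The second bound of the theorem follows from $\omega\le D$ and $\ln(D/\delta)\le D^2/\delta^2$. □

### 6.5. Proof of Theorem 4.4

Let $K=[0,L]\times K'$, where $K'$ is a ball of radius $\rho$ in $\mathbb R^{n-1}$ and $L=2\rho=D/\sqrt2$. Then $\rho\ge2\delta$. Let $\xi_t$ be the first coordinate of the stationary walk at time $t$.

Two consecutive states are uniformly distributed on the convex set $\{(x,y)\in K^2:|x-y|\le\delta\}$. So $\xi_1-\xi_0$ has an even log-concave density, proportional to
$$(L-|v|)\,G\big(\sqrt{\delta^2-v^2}\big),\qquad G(r)=\int_{K'}\operatorname{vol}_{n-1}(K'\cap B(x',r))\,dx'.$$
For $r\le\delta$ and $\tau=(\delta-r)/(2\rho)$, we have
$$(1-\tau)\big(K'\cap B(x',r)\big)+\tau K'\subseteq K'\cap B(x',\delta).$$
By the Brunn–Minkowski inequality,
$$\frac{G(\delta)}{G(r)}\ge\Big(1-\tau+\frac{\tau\rho}\delta\Big)^{n-1}\ge\Big(1+\frac{\delta-r}{4\delta}\Big)^{n-1}.$$
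Thus the density of $\xi_1-\xi_0$ falls by a factor of at least $(1+1/(8n))^{n-1}\ge17/16$ between $0$ and $\delta/\sqrt n$. By log-concavity it falls at least as fast further out. Hence $\mathsf E(\xi_1-\xi_0)^2\lesssim\delta^2/n$.

The walk is reversible, and $1-\lambda^t\le t(1-\lambda)$ for $\lambda\in[-1,1]$. So the spectral theorem gives
$$\mathsf E(\xi_t-\xi_0)^2\le t\,\mathsf E(\xi_1-\xi_0)^2\lesssim\frac{t\delta^2}n.$$

The density of $\xi_0$ is constant on $[\delta,L-\delta]$ and no larger elsewhere, so it is at most $2/L$. Every interval of length $L/4$ therefore has stationary probability at most $1/2$. If $d(\sigma^t,\pi)\le1/4$ from every starting point, then $|\xi_t-\xi_0|>L/8$ with probability at least $1/4$. This forces $t\gtrsim nD^2/\delta^2$. □

## References

[1] Addario-Berry, L. and Roberts, M. I. (2018) Mixing time bounds via bottleneck sequences. *J. Statist. Phys.* **173** 845–871.

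[2] Aldous, D. J. (1982) Some inequalities for reversible Markov chains. *J. London Math. Soc.* **25** 564–576.

[3] Bizeul, P., Klartag, B. and Lehec, J. (2026) Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

[4] Bobkov, S. G. (1999) Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* **27** 1903–1921.

[5] Chen, G.-Y. and Saloff-Coste, L. (2013) Comparison of cutoffs between lazy walks and Markovian semigroups. *J. Appl. Probab.* **50** 943–959.

[6] Fountoulakis, N. and Reed, B. A. (2007) Faster mixing and small bottlenecks. *Probab. Theory Rel. Fields* **137** 475–486.

[7] Goel, S., Montenegro, R. and Tetali, P. (2006) Mixing time bounds via the spectral profile. *Electron. J. Probab.* **11** 1–26.

[8] Jerrum, M. and Sinclair, A. (1988) Conductance and the rapid mixing property for Markov chains: The approximation of the permanent resolved. In *Proc. 20th STOC*, pp. 235–243.

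[9] Kannan, R., Lovász, L. and Montenegro, R. (2006) Blocking conductance and mixing in random walks. *Combin. Probab. Comput.* **15** 541–570.

[10] Kannan, R., Lovász, L. and Simonovits, M. (1997) Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. *Random Struct. Alg.* **11** 1–50.

[11] Klartag, B. (2017) Needle decompositions in Riemannian geometry. *Mem. Amer. Math. Soc.* **249**, no. 1180. arXiv:1408.6322.

[12] Kook, Y., Vempala, S. S. and Zhang, M. S. (2024) In-and-Out: Algorithmic diffusion for sampling convex bodies. arXiv:2405.01425.

[13] Lee, Y. T. and Vempala, S. S. (2024) Eldan's stochastic localization and the KLS conjecture: Isoperimetry, concentration and mixing. *Ann. of Math.* **199** 1043–1092.

[14] Lovász, L. and Kannan, R. (1999) Faster mixing via average conductance. In *Proc. 31st STOC*, pp. 282–287.

[15] Lovász, L. and Simonovits, M. (1993) Random walks in a convex body and an improved volume algorithm. *Random Struct. Alg.* **4** 359–412.

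[16] Montenegro, R. (2006) Duality and evolving set bounds on mixing times. arXiv:math/0607031.

[17] Morris, B. and Peres, Y. (2005) Evolving sets, mixing and heat kernel bounds. *Probab. Theory Rel. Fields* **133** 245–266.

[18] Peres, Y. and Sousi, P. (2015) Mixing times are hitting times of large sets. *J. Theoret. Probab.* **28** 488–519.

[19] Stein, E. M. (1961) On limits of sequences of operators. *Ann. of Math.* **74** 140–170.
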